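\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem*{definition}{Definition}

\title{Asymptotic equivalence of random coefficient regression\\ and white noise tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
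Linear regression with random coefficients is often studied by analogy with tomography in Gaussian white noise. We prove that the two experiments are asymptotically equivalent in the sense of Le Cam. The result holds for any number of regressors and for every design distribution, whether heavy tailed, Gaussian, bounded or discrete. The coefficient density, divided by a reference density which fixes its support or the order of its tails, is assumed to be bounded away from zero and H\"older continuous of order $\alpha>1/2$. This threshold does not depend on the dimension, and it is sharp: for $\alpha\le1/2$ equivalence fails whenever the direction of the regressor vector has a bounded density. The proof rests on a dimension-free coupling of Poisson and Gaussian experiments.
\end{abstract}

\section{Introduction}

Suppose that the i.i.d.\ pairs $(X_j,Y_j)$, $j=1,\ldots,n$, follow the model
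\begin{equation}\label{eq:model}
Y_j=A_{0,j}+A_{1,j}X_{1,j}+\cdots+A_{d-1,j}X_{d-1,j}.
\end{equation}
The coefficient vector $A_j\in\R^d$, $d\ge2$, is not observed, is independent of the regressors $X_j\in\R^{d-1}$, and has an unknown Lebesgue density $f$. We shall determine the asymptotic form of this experiment. This describes the role of the design distribution in all decision problems with bounded loss at once.

Nonparametric inference in \eqref{eq:model} goes back to \cite{BH92,BFH96}. Rates of convergence for very heavy tailed regressors are obtained in \cite{HKM10}. For $d=2$, Holzmann and Meister \cite{HM20} find the pointwise minimax rate when the design density decays like $|x|^{-\beta-2}$, $\beta>1$, and show how it deteriorates as $\beta$ grows. Bounded regressors are treated in \cite{GG22}, multiscale tests in \cite{DEPSH19}, and estimation in sliced Wasserstein distance in \cite{LYH25}. Each of these results concerns a particular problem and a particular family of designs.

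Much of this work is guided by an analogy. Given the regressors, the response is drawn from a projection of $f$, so that \eqref{eq:model} resembles tomography with a noise level that depends on the direction. A white noise model of this kind is analyzed in \cite{HH16}, and \cite{GG22} use a white noise model for some of their lower bounds. We know of no theorem which makes the analogy exact, even for uniformly distributed directions in the plane, which is the emission tomography model of \cite{JS90}.

The appropriate notion is Le Cam's asymptotic equivalence. It was established for regression in \cite{BL96} and for univariate density estimation in \cite{N96}, with refinements in \cite{BCLZ04,RSH18}. Over H\"older balls the smoothness has to exceed $1/2$, see \cite{BZ98}. For Gaussian regression in $d$ variables the condition becomes $\alpha>d/2$, see \cite{R08}, and \cite{M11} relates functional linear regression to an inverse problem in white noise. These results do not apply to \eqref{eq:model}. The known proofs for density estimation use quantile couplings along a dyadic partition of an interval, whereas our observations are $d$-dimensional, and the design density may vanish on large sets or fail to exist.

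We show that \eqref{eq:model} is asymptotically equivalent to observing the square root of the Radon transform of $f$ in white noise as soon as $\alpha>1/2$, in every dimension and without any condition on the design. We also show that $1/2$ cannot be included. The reason for this threshold is that the likelihood involves only integrals of $f$ over hyperplanes, and restriction to a hyperplane costs half a derivative in any dimension. To exploit this we prove a general equivalence theorem for densities which are uniformly bounded linear functionals of a parameter in a Hilbert space.

Several ideas in the proof are borrowed. Embedding independent summands into Brownian motions, and comparing the square root of the total covariation with that of its mean, is the approach of Eldan, Mikulincer and Zhai \cite{EMZ20} to the central limit theorem in high dimensions. Skorokhod embedding is used for asymptotic equivalence in \cite{GN06}. The passage from local to global equivalence follows \cite{N96}, and the Poissonization follows \cite{LC74}. The new ingredients are a bound for the coupling which is free of the dimension and of the sample size and holds under non-contiguous alternatives, a localization adapted to this bound, and a counting argument for non-equivalence.

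Section \ref{sec:exp} introduces the white noise experiment and the function classes. Section \ref{sec:bounds} contains the main results, and Section \ref{sec:general} the general criterion. All proofs are collected in Section \ref{sec:proofs}.

We write $|\cdot|$ for Euclidean and Hilbert space norms, $[a]=(1+|a|^2)^{1/2}$, and $B(y,r)$ for a ball. Total variation is the supremum of differences of probabilities. For experiments $\cE=(P_\vartheta)$ and $\cG=(Q_\vartheta)$, the deficiency $\delta(\cE,\cG)$ is the infimum over Markov kernels $\mathsf K$ of $\sup_\vartheta\|\mathsf KP_\vartheta-Q_\vartheta\|_{\rm TV}$. The Le Cam distance is $\Delta(\cE,\cG)=\max\{\delta(\cE,\cG),\delta(\cG,\cE)\}$. The \emph{Gaussian shift with mean $s\in L^2(\mu)$} consists in observing $\int\phi s\di\mu+W(\phi)$, $\phi\in L^2(\mu)$, for an isonormal process $W$. Positive constants $c,C$ may change from line to line.

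\section{The white noise experiment}\label{sec:exp}

Put $Z_j=(1,X_j)/[X_j]$ and $U_j=Y_j/[X_j]$. This transformation of the data is one-to-one, $Z_j$ lies on the unit sphere of $\R^d$, and $U_j=\ip{A_j}{Z_j}$. Given $Z_j=z$, the density of $U_j$ is the Radon transform
\[
Rf(z,u)=\int_{\{a:\ip{a}{z}=u\}}f .
\]
Let $P_Z$ be the law of $Z_j$ and let $\cE_n$ be the experiment \eqref{eq:model}. We compare it with the Gaussian shift $\cG_n$ with mean $2\sqrt{nRf}\in L^2(P_Z\otimes\mathrm du)$. If $P_Z$ has a density $f_Z$ on the sphere, then $\cG_n$ amounts to observing
\begin{equation}\label{eq:gwn}
\mathrm dV(z,u)=\sqrt{f_Z(z)\,Rf(z,u)}\di z\di u+\frac1{2\sqrt n}\di W(z,u).
\end{equation}

As in density estimation, a lower bound on the density is needed. We express it through a reference probability density $f_*$ on $\R^d$. To treat bounded and unbounded supports together, we measure smoothness through a bounded measurable map $\iota:\{f_*>0\}\to\R^p$. The closure of its range is denoted by $\cK$.

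\begin{definition}
For $0<\alpha\le1$ and $M>1$, the class $\cF(\alpha,M)$ consists of the probability densities $f=f_*\cdot(g\circ\iota)$, where $g:\cK\to[1/M,M]$ satisfies $|g(y)-g(y')|\le M|y-y'|^\alpha$.
\end{definition}

Equivalence passes to subclasses, so there is no need to consider $\alpha>1$. We have three settings in mind.
\begin{itemize}
\item[(a)] \emph{Bounded support.} Here $d=2$, $f_*$ is uniform on a bounded open convex set, and $\iota(a)=a$. This gives the H\"older densities on that set which are bounded away from zero.
\item[(b)] \emph{Polynomial tails.} Here $d\ge2$, $f_*(a)$ is proportional to $[a]^{-d-\gamma}$ for some $\gamma>0$, and $\iota(a)=(1,a)/[a]$. The order of the tails of $f$ is fixed, but their dependence on the direction is unknown.
\item[(c)] \emph{Gaussian tails.} Here $d\ge2$, $f_*$ is the standard normal density, and $\iota(a)=(1,a)/[a]^{d+1}$. The ratio $f/f_*$ then has a limit at infinity.
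\end{itemize}

Let $\Omega$ be the set of $\omega=(z,u)$ with $0<Rf_*(\omega)<\infty$. On the corresponding hyperplane consider the probability measure with density $f_*/Rf_*(\omega)$, and let $\pi_\omega$ be its image under $\iota$. Then
\begin{equation}\label{eq:ratio}
Rf(\omega)/Rf_*(\omega)=\pi_\omega(g):=\int g\di\pi_\omega .
\end{equation}
We need only the following property of $f_*$ and $\iota$, which does not involve the design.

\begin{ass}[Slices]\label{ass:slices}
There is a constant $C$ such that for all $0<r\le1$,
\begin{itemize}
\item[(i)] the family $\{\pi_\omega\}$ has an $r$-net of at most $Cr^{-C}$ elements in the Wasserstein distance $W_1$;
\item[(ii)] every $r$-separated set $\mathcal Y\subset\cK$ satisfies
$\sum_{y\in\mathcal Y}\sup_\omega\pi_\omega\big(B(y,2r)\big)\le Cr^{-1}\log(2/r)$.
\end{itemize}
\end{ass}

Typically there are $r^{-d}$ balls, and a hyperplane puts mass at most of order $r^{d-1}$ on each. This is where the dimension cancels.

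\begin{prop}\label{P:examples}
Assumption \ref{ass:slices} holds in the settings (a), (b) and (c).
\end{prop}

\section{Upper and lower bounds on the Le Cam distance}\label{sec:bounds}

The first theorem is our main result.

\begin{thm}\label{T:main}
Let $d\ge2$, $\alpha>1/2$ and $M>1$, and let Assumption \ref{ass:slices} hold. Then for every distribution of the regressors, the experiments with parameter set $\cF(\alpha,M)$ satisfy
\[
\lim_{n\to\infty}\Delta(\cE_n,\cG_n)=0 .
\]
\end{thm}

Thus for any uniformly bounded sequence of loss functions, every procedure in one experiment has a counterpart in the other whose risk differs by $o(1)$, uniformly in $f$. This applies to estimation, tests and confidence sets, and to both minimax and Bayes risks. Identification of $f$ is not required. The design distribution is held fixed, and the Markov kernels may depend on it.

Asymptotically, the design does nothing but set the noise level in each direction. For $d=2$, the tail condition of \cite{HM20} makes the noise variance at angular distance $t$ from the slope axis of order $1/(nt^\beta)$. Bounded regressors lead to limited angle tomography, and regressors with finitely many values to finitely many noisy projections.

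The next theorem shows that the smoothness condition is necessary.

\begin{thm}\label{T:low}
Consider one of the settings (a), (b), (c). Suppose that the regressors have a density with $f_X(x)\le C[x]^{-d}$. If $\alpha\le1/2$ and $M>1$, then the experiments with parameter set $\cF(\alpha,M)$ satisfy
\[
\liminf_{n\to\infty}\delta(\cG_n,\cE_n)>0 .
\]
\end{thm}

Since $f_Z(z)=[x]^df_X(x)$ for $z=(1,x)/[x]$, the condition says that $f_Z$ is bounded. It holds for the designs of \cite{HM20}, for nondegenerate Gaussian designs and for bounded densities with compact support. For all of these, equivalence holds if and only if $\alpha>1/2$.

\medskip
\textit{Classes without a lower bound.}\quad The lower bound on $f$ cannot simply be dropped, however smooth $f$ is. The obstruction is the familiar one of small expected counts, compare \cite{RSH18}. Let $f_0$ be smooth with compact support and put $f_1=(1-1/n)f_0+n^{-1}f_0(\cdot-(\sqrt n,0,\ldots,0))$. The projections of the two components are disjoint outside a set of directions whose probability tends to zero. Hence the total variation distance between the two hypotheses tends to $1-e^{-1}$ in $\cE_n$. In $\cG_n$ the distance of the means tends to $2$, which gives the different limit $\Pb(|N(0,1)|\le1)$. For large constants the class of \cite{HM20} contains such pairs, so Theorem \ref{T:main} does not extend to that class.

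\medskip
Finally, polynomial design tails give a polynomial rate.

\begin{prop}\label{P:rate}
In the settings (a) and (b), let $\alpha>1/2$ and suppose that $f_X(x)\ge c[x]^{-d-\beta}$ for some $\beta\ge0$. Then $\Delta(\cE_n,\cG_n)=\mathcal O(n^{-c'})$ for some $c'>0$.
\end{prop}

\section{A general criterion}\label{sec:general}

In this section $\Omega$ is any standard Borel space, $\cH$ is a separable real Hilbert space, $v:\Omega\to\cH$ is measurable and $\Theta\subset\cH$. For $y\in\cH$ put $h_y(\omega)=\ip{y}{v(\omega)}$.

\begin{ass}[Hilbert structure]\label{ass:hilbert}
There are $L\ge1$ and $0<\kappa\le1/4$ with the following properties.
\begin{itemize}
\item[(i)] $|v|\le1$, and $\E\sup_\omega|h_G(\omega)|\le L$ whenever $G$ is a standard Gaussian vector in a finite-dimensional subspace of $\cH$.
\item[(ii)] $|\vartheta|\le L$ on $\Theta$, and for every integer $m\ge1$ there is a subspace $F_m$ of dimension at most $m$ such that $\operatorname{dist}(\vartheta,F_m)\le Lm^{-\kappa}$ on $\Theta$.
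\end{itemize}
\end{ass}

\subsection{Local equivalence}

For a finite measure $\mu$ on $\Omega$, let $\cP(\mu)$ be the experiment of a Poisson process with intensity measure $(1+h_\vartheta)\mu$. Let $\cG(\mu)$ be the Gaussian shift with mean $h_\vartheta\in L^2(\mu)$.

\begin{prop}\label{P:local}
Let Assumption \ref{ass:hilbert} hold and let $0<r\le1/2$. If $|\vartheta|\le r$ and $\|h_\vartheta\|_{L^4(\mu)}\le r$ for all $\vartheta\in\Theta$, then
\[
\Delta\big(\cP(\mu),\cG(\mu)\big)\le C\sqrt r,
\]
where $C$ depends only on $L$ and $\kappa$.
\end{prop}

The norms $\|h_\vartheta\|_{L^2(\mu)}$ may be arbitrarily large. The total mass of $\mu$, which plays the role of the sample size, does not enter even through a logarithm. This is essential for general designs, under which $\vartheta$ may be estimable only at a very slow rate.

\subsection{Global equivalence}

\begin{thm}\label{T:general}
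Let Assumption \ref{ass:hilbert} hold and let $\nu$ be a probability measure on $\Omega$. Suppose that every $h_\vartheta$, $\vartheta\in\Theta$, is a probability density with respect to $\nu$ and satisfies $h_\vartheta\ge1/L$. Then the following experiments are asymptotically equivalent: $n$ i.i.d.\ observations from $h_\vartheta\nu$; a Poisson process with intensity measure $nh_\vartheta\nu$; and the Gaussian shift with mean $2\sqrt{nh_\vartheta}\in L^2(\nu)$.
\end{thm}

For direct observations from a $d$-variate density, $v(\omega)$ is a point evaluation, and its boundedness on a Sobolev space requires smoothness above $d/2$. In model \eqref{eq:model} it is an average over a hyperplane.

\section{Proofs}\label{sec:proofs}

All our experiments are dominated and can be realized on standard Borel spaces. We use two standard facts, see \cite{LC86,S85}. First, $\Delta$ is the supremum of the Le Cam distances of the restrictions to finite parameter sets. Second, for a finite parameter set, an experiment is determined up to equivalence by the law of its vector of likelihood ratios under a dominating probability measure, and weak convergence of these laws to that of a limit experiment implies convergence in $\Delta$.

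\subsection{Proofs for Sections \ref{sec:exp} and \ref{sec:bounds}}

\begin{proof}[Proof of Proposition \ref{P:examples}]
(a) The $\pi_\omega$ are uniform distributions on chords. Discretizing the endpoints gives (i). Let $y\in\cK$ have distance $t$ from the boundary. If $t\ge4r$, every chord which meets $B(y,2r)$ has length at least $t$. Hence in all cases $\pi_\omega(B(y,2r))\le Cr/(t+r)$. The parallel bodies of $\cK$ at distance at most one outside, and at any distance inside, have bounded perimeter. Comparing areas, an $r$-separated set therefore has at most $C/r$ points with $lr\le t<(l+1)r$. Summation over $0\le l\le C/r$ gives (ii).

(b) Write the points of the hyperplane as $a=uz+[u]y$ with $y\perp z$. Then $[a]=[u][y]$, the conditional density of $y$ is proportional to $[y]^{-d-\gamma}$, and
\[
\iota(a)=\big(e+(0,y)\big)/[y],\qquad e=(1,uz)/[u].
\]
This map sends $[y]^{-d}\di y$ to the surface measure on half of a great $(d-1)$-sphere. Thus the $\pi_\omega$ are images of a single measure under orthogonal maps, which gives (i), and $\pi_\omega(B(\cdot,2r))\le Cr^{d-1}$. Since $\cK$ is a $d$-dimensional hemisphere, $\mathcal Y$ has at most $Cr^{-d}$ points, and (ii) follows.

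(c) Here $\pi_\omega$ is the law of $\iota(uz+G-\ip Gzz)$ with $G$ standard normal. The map $\iota$ is Lipschitz and $|\iota(a)|=[a]^{-d}$. For $|u|\ge1/r$ the measure is concentrated on $B(0,r)$, and discretizing the remaining $(z,u)$ gives (i).

The inverse of $\iota$ is $y=(y_0,y')\mapsto y'|y|^{-(d+1)/d}$. Differentiating both maps shows that $|\iota(a)-\iota(b)|$ is of exact order $T^{-d-1}|a-b|$ if $[a]$ and $[b]$ are both of order $T$. Only a bounded number of points of $\mathcal Y$ satisfy $|y|\le4r$. Group the others according to $[\iota^{-1}(y)]\in[T,2T)$, $T=1,2,4,\ldots$. A nonempty group has $rT^d\le1/4$ and at most $C(rT^d)^{-d}$ members. For each member, the preimage of $B(y,2r)$ has diameter at most $CrT^{d+1}$. As the conditional densities on hyperplanes are bounded, the group contributes at most
\[
C(rT^d)^{-d}(rT^{d+1})^{d-1}=C/(rT).
\]
Summation over $T$ gives (ii).
\end{proof}

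\begin{proof}[Proof of Theorem \ref{T:main}]
Let $\nu(\mathrm dz,\mathrm du)=Rf_*(z,u)P_Z(\mathrm dz)\di u$. By \eqref{eq:ratio}, $(Z_j,U_j)$ has $\nu$-density $\pi_\omega(g)\ge1/M$. Division by $\sqrt{Rf_*}$ identifies $\cG_n$ with the Gaussian shift with mean $2\sqrt{n\pi_\omega(g)}\in L^2(\nu)$. By Theorem \ref{T:general} it suffices to write $\pi_\omega(g)=\ip{\vartheta(g)}{v(\omega)}$ in such a way that Assumption \ref{ass:hilbert} holds.

For $j\ge0$ let $\mathcal Y_j$ be a maximal $2^{-j}$-separated subset of $\cK$. Divide the functions $(2^{1-j}-|\cdot-y|)_+$, $y\in\mathcal Y_j$, by their sum. This gives a partition of unity $(\varphi_{j,y})$ on $\cK$ with Lipschitz constants at most $C2^j$. The functions $g_j=\sum_yg(y)\varphi_{j,y}$ converge uniformly to $g$, and
\[
g_j-g_{j-1}=\sum_{y\in\mathcal Y_j}\sum_{y'\in\mathcal Y_{j-1}}\big(g(y)-g(y')\big)\varphi_{j,y}\varphi_{j-1,y'} .
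\]
Let $\psi_i$, $i\in I_j$, be the nonzero products in this sum, and for $j=0$ the functions $\varphi_{0,y}$. Then
\[
g=\sum_{j\ge0}\sum_{i\in I_j}c_i(g)\psi_i,\qquad |c_i(g)|\le C2^{-j\alpha},\qquad\sum_{i\in I_j}\psi_i=1,\qquad\#I_j\le C2^{jp}.
\]
Put $w_i=\sup_\omega\pi_\omega(\psi_i)$. Each $y$ occurs in a bounded number of products, so Assumption \ref{ass:slices}(ii) yields $\sum_{i\in I_j}w_i\le C(j+1)2^j$. Indices with $w_i=0$ do not contribute to $\pi_\omega(g)$ and are discarded. With $\eta=(\alpha-1/2)/3$ and a constant $C_0$, define elements of $\ell^2$ by
\[
v_i(\omega)=C_0^{-1}2^{-j\eta}w_i^{-1/2}\pi_\omega(\psi_i),\qquad\vartheta_i(g)=C_02^{j\eta}w_i^{1/2}c_i(g),\qquad i\in I_j .
\]
Their inner product is $\pi_\omega(g)$, and
\[
\sum_{i\in I_j}\vartheta_i(g)^2\le C(j+1)2^{j(1+2\eta-2\alpha)}=C(j+1)2^{-4j\eta}.
\]
Truncation in $j$ gives Assumption \ref{ass:hilbert}(ii) with $\kappa=\eta/p$.

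The vector $v^{(j)}(\omega)=(w_i^{-1/2}\pi_\omega(\psi_i))_{i\in I_j}$ has squared norm at most $\sum_{i\in I_j}\pi_\omega(\psi_i)=1$. Hence $|v|\le1$ for large $C_0$. Moreover,
\[
|v_i^{(j)}(\omega)-v_i^{(j)}(\omega')|\le|\pi_\omega(\psi_i)-\pi_{\omega'}(\psi_i)|^{1/2}\le C\big(2^jW_1(\pi_\omega,\pi_{\omega'})\big)^{1/2}.
\]
Apply Assumption \ref{ass:slices}(i) with $r=2^{-j(2p+1)}$. Every $v^{(j)}(\omega)$ then lies within $\ell^1$-distance $C$ of one of $C2^{Cj}$ vectors of Euclidean norm at most one. For independent standard normal $G_i$ it follows that
\[
\E\sup_\omega\Big|\sum_iG_iv_i(\omega)\Big|\le C\sum_j2^{-j\eta}\sqrt{j+1}<\infty .
\]
Conditioning on the component in a finite-dimensional subspace and using Jensen's inequality gives Assumption \ref{ass:hilbert}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:low}]
Fix a small $\eta>0$ and put $k=\lceil(n/\eta^2)^{1/d}\rceil$. Constants do not depend on $\eta$, and limits are taken as $n\to\infty$ with $\eta$ fixed. Let $\nu$ be as in the previous proof and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

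\emph{The hypotheses.} Choose a closed cube in the open set $\{f_*>0\}$, and let $a_1,\ldots,a_m$ be its points in $k^{-1}\mathbb Z^d$, so that $m$ is of order $k^d$. Let $\chi\ne0$ be smooth, radial and supported in $B(0,1/2)$. Let $\psi$ be the result of applying the Laplacian $d$ times to $\chi$. For $y\in\R^m$ put
\[
F_y=c_0k^{-1/2}\sum_{i=1}^my_i\,\psi\big(k(\cdot-a_i)\big),\qquad h_y=RF_y/Rf_* .
\]
Near the cube $f_*$ is smooth and positive, and $|\iota(a)-\iota(b)|\ge c\min\{1,|a-b|\}$ for $a$ near the cube and all $b$. Hence for small $c_0$ and large $n$, the densities $f_*+F_\sigma$, $\sigma\in\{-1,1\}^m$, belong to $\cF(\alpha,M)$. The observations have $\nu$-density $1+h_\sigma$, and $\|h_\sigma\|_\infty\le Ck^{-1/2}$.

The function $Rf_*$ is bounded above and away from zero on the hyperplanes which pass near the cube, and $f_Z$ is bounded. The Fourier transform of $RF_y(z,\cdot)$ is $t\mapsto\widehat F_y(tz)$. Plancherel's identity therefore gives
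\begin{equation}\label{eq:opnorm}
\|h_y\|^2\le C\int_{\R^d}|\widehat F_y(t)|^2|t|^{1-d}\di t\le Ck^{1-d}\int_{\R^d}|\widehat F_y(t)|^2\big(1+(k/|t|)^{4d}\big)\di t\le Ck^{-2d}|y|^2 .
\end{equation}
In the last step we used that the bumps have disjoint supports, and that multiplying $\widehat F_y$ by $(k/|t|)^{2d}$ replaces $\psi$ by $\pm\chi$. In particular $n\|h_\sigma\|^2\le C\eta^2$.

\emph{A gain function and its value in $\cE_n$.} All $h_y$ vanish for $|u|>C$. Partition $\Omega\cap\{|u|\le C\}$ into at most $Ck^d$ cells of diameter at most $c_1/k$, and treat the rest of $\Omega$ as one more cell. Let $\bar h_y$ be the conditional expectation of $h_y$ under $\nu$ given the cell. For the $i$th unit vector $y$ we have
\[
RF_y(z,u)=c_0k^{1/2-d}\,\Psi\big(k(u-\ip{a_i}z)\big),
\]
where $\Psi$ is the one-dimensional projection of $\psi$. It is continuous and nonzero with integral zero, so $\Psi\ge c$ on some interval. For small $c_1$ it follows that $\bar h_y\ge ck^{1/2-d}$ on cells of total measure at least $c/k$, so $\|\bar h_y\|^2\ge ck^{-2d}$. Thus the numbers $e_\sigma=n\|\bar h_\sigma\|^2/\eta^2$ are at most $C$, and their average over $\sigma$ is at least $c$. Define
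\[
\Lambda(\sigma;\omega_1,\ldots,\omega_n)=\sin\Big(\eta^{-1}\sum_{j=1}^n\bar h_\sigma(\omega_j)\Big).
\]
Taylor expansion gives, uniformly in $\sigma$,
\[
\int e^{\mathrm i\bar h_\sigma/\eta}(1+h_\sigma)\di\nu=1+n^{-1}\big(\mathrm i\eta e_\sigma-e_\sigma/2+o(1)\big).
\]
So in $\cE_n$ the expectation of $\Lambda$ is $e^{-e_\sigma/2}\sin(\eta e_\sigma)+o(1)$. For uniformly distributed $\sigma$ and small $\eta$, the expected gain is at least $c\eta+o(1)$.

\emph{The gain attainable from $\cG_n$.} We have $\sqrt n\,\|2\sqrt{1+h_\sigma}-2-h_\sigma\|\le\sqrt n\,\|h_\sigma\|\,\|h_\sigma\|_\infty\to0$. We may therefore replace $\cG_n$ by the Gaussian shift with mean $\sqrt nh_\sigma$. By \eqref{eq:opnorm}, the map $y\mapsto\sqrt nh_y/\tau$ is a contraction for $\tau^2=C\eta^4/n$. Hence this shift can be generated from $V=\tau\sigma+G$, with $G$ standard normal in $\R^m$, by applying the contraction and adding independent noise. Any Markov kernel which produces a sample from $V$ has expected gain at most
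\begin{equation}\label{eq:maxgain}
\E\max_{\omega_1,\ldots,\omega_n}\E\big[\Lambda(\sigma;\omega_1,\ldots,\omega_n)\mid V\big].
\end{equation}
The gain depends on the sample only through the cell counts. The maximum therefore runs over at most $\binom{n+Ck^d}{n}\le\exp(Cn\log(1/\eta))$ functions of $V$.

Each of these functions has mean zero, because $\Lambda$ is odd in $\sigma$. Its gradient is $\tau\operatorname{Cov}(\Lambda,\sigma\mid V)$. This has norm at most $\tau$, since the signs are conditionally independent given $V$. The density of $V$ is proportional to $\prod_ie^{-V_i^2/2}\cosh(\tau V_i)$, so the Hessian of its negative logarithm is at least $1-\tau^2\ge1/2$. Under such a law, a centered $\tau$-Lipschitz function is sub-Gaussian with variance factor $2\tau^2$, by the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{L01}. Thus \eqref{eq:maxgain} is at most $C\eta^2\sqrt{\log(1/\eta)}$. Since $|\Lambda|\le1$, we conclude that
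\[
2\liminf_{n\to\infty}\delta(\cG_n,\cE_n)\ge c\eta-C\eta^2\sqrt{\log(1/\eta)},
\]
which is positive for small $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:rate}]
We bound the modulus $\zeta$ in \eqref{eq:modulus} below. Let $f,f'\in\cF(\alpha,M)$ correspond to $g,g'$, and suppose that $\xi=\vartheta(g)-\vartheta(g')$ satisfies $\|h_\xi\|_{L^2(\nu)}\le t\le1$. For $F=f-f'$, the function $D(z)=\int|RF(z,u)|\di u$ is at most $2$ and $\int D\di P_Z\le t$. On the hemisphere $z_0>0$ we have $f_Z(z)\ge cz_0^\beta$. Splitting at $z_0=t^{1/(\beta+1)}$ gives $\int D(z)\di z\le Ct^{1/(\beta+1)}$. Now $|\widehat F(sz)|\le D(z)$ for all real $s$. So Parseval's identity gives
\[
\Big|\int F\phi\Big|\le C\varrho^{-d}t^{1/(\beta+1)}
\]
when $\phi$ is a fixed smooth probability density on the unit ball, rescaled to any ball of radius $\varrho$.

Put $\theta=\|g-g'\|_\infty$. On some set $\cK\cap B(y,c\theta^{1/\alpha})$ with $y\in\cK$, the difference $g-g'$ has constant sign and modulus at least $\theta/2$. The preimage of this set contains a ball of radius $c\theta^{1/\alpha}$. In setting (a) this holds by convexity. In setting (b) the center can be chosen with $[a]\le C\theta^{-1/\alpha}$. In both cases $f_*\ge c\theta^C$ on this ball, and we obtain $\theta\le Ct^c$.

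Since $|c_i(g)-c_i(g')|\le C\min\{\theta,2^{-j\alpha}\}$ for $i\in I_j$, it follows that $|\xi|\le C\theta^c$. Hence $\zeta(t)\le Ct^c$. Now take $K=\log n$ in \eqref{eq:final}, and let $T$ be a sufficiently small power of $n$.
\end{proof}

\subsection{Proofs for Section \ref{sec:general}}

From here on, constants depend only on $L$ and $\kappa$, and $\|\cdot\|_q$ is the norm of $L^q(\mu)$. Assumption \ref{ass:hilbert} is preserved when $v$ and $\Theta$ are projected onto a closed subspace. Any image of $\Theta-\Theta$ under a linear contraction satisfies part (ii) with $2L$ in place of $L$.

For finite-dimensional $\cH$ let $\Gamma=\int v\otimes v\di\mu$, so that $\|h_y\|_2=|\Gamma^{1/2}y|$. Let $\Pi_0$ and $\Pi_b$, $b\ge1$, be the spectral projections of $\Gamma^{1/2}$ for $[0,1]$ and $(2^{b-1},2^b]$. Define
\[
J_{b,k}=\big(2-2^{1-b}\Gamma^{1/2}\big)^k\,\Pi_b,\qquad b\ge1,\ k\ge0 .
\]
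These operators are symmetric, commute with $\Gamma$ and satisfy $|J_{b,k}y|\le|\Pi_by|$.

\begin{proof}[Proof of Proposition \ref{P:local}]
We may assume that $\Theta$ is finite and, after projecting onto its span, that $\cH$ is finite-dimensional. Each experiment is equivalent to two independent copies of the same experiment with $\mu/2$. We write $\mu$ for this halved measure and prepare an application of Lemma \ref{L:split}. Put $K=1+\log(1/r)$.

If $y$ lies in the range of $\Pi_b$, $b\ge1$, then for all $\xi\in\cH$,
\begin{equation}\label{eq:dual}
\ip y\xi=\int h_{\Gamma^{-1}y}\,h_\xi\di\mu,\qquad\|h_{\Gamma^{-1}y}\|_2=|\Gamma^{-1/2}y| .
\end{equation}
We apply Lemma \ref{L:conf} with test functions $h_{\Gamma^{-1}y}$ of two kinds.
\begin{itemize}
\item For each $b\ge1$, let $y$ run through an orthonormal basis of $\Pi_bF_{2^b}$, with level $\lambda=K+2b$. Here $|\Gamma^{-1/2}y|\le2^{1-b}$.
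\item For each $b\ge1$ and $k\ge0$, take the pairs $(\phi,\lambda)$ from Lemma \ref{L:four} for the set $J_{b,k}(\Theta-\Theta)$, with $K+b+k$ in place of $K$. Use $y=J_{b,k}\int\phi v\di\mu$ with level $\lambda$. Here $\ip y\xi=\int\phi\,h_{J_{b,k}\xi}\di\mu$ and $|\Gamma^{-1/2}y|\le\|\phi\|_2$.
\end{itemize}
The sum of $e^{-\lambda}$ over all test functions is at most $Ce^{-K}\le Cr$. In either experiment we thus obtain a confidence set with coverage at least $1-Cr$. Let $\xi$ be the difference of two of its points. By \eqref{eq:dual}, the two kinds of test functions yield
\begin{align*}
|\Pi_b\xi|&\le2L2^{-\kappa b}+C2^{-b/2}\sqrt{K+2b}\le C\sqrt K\,2^{-\kappa b},\\
\|h_{J_{b,k}\xi}\|_4^4&\le C(K+b+k)\,|\Pi_b\xi|^{2\kappa}.
\end{align*}
Also $|\Pi_b\xi|\le2r$ for all $b\ge0$. Therefore
\[
\sum_{b\ge0}\sqrt{b+1}\,|\Pi_b\xi|\le Cr^{3/4}K^{1/8},\qquad\sum_{b\ge1}\sum_{k\ge0}2^{-k}\|h_{J_{b,k}\xi}\|_4\le CK .
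\]
By Lemma \ref{L:coupling}, the experiments restricted to any value of the confidence set are at distance at most $C(r^2+r^{3/4}K^{1/8}+rK)\le C\sqrt r$. Lemma \ref{L:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:general}]
Denote the three experiments by $\cE_n$, $\cP_n$ and $\cG_n$. Project $v$ and $\Theta$ onto the orthogonal complement of $\{y:h_y=0\ \nu\text{-a.e.}\}$. By separability this changes $v$ only on a null set, which we remove. Now $y\mapsto h_y\in L^2(\nu)$ is injective and continuous, and $\Theta-\Theta$ is relatively compact. Hence
\begin{equation}\label{eq:modulus}
\zeta(t):=\sup\big\{|\xi|:\ \xi\in\Theta-\Theta,\ \|h_\xi\|_{L^2(\nu)}\le t\big\}\to0\qquad\text{as }t\to0 .
\end{equation}
All further bounds depend only on $L$, $\kappa$ and this function. We may therefore pass to a finite parameter set and to its span.

\emph{Localization.} Let $\mu=n\nu/2$ and $K\ge1$. Apply Lemmas \ref{L:conf} and \ref{L:four} to $\Theta-\Theta$. In $\cP_{n/2}$ use the weight $w=1$. In $\cG_{n/2}$ use
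\[
2\sqrt{h_\vartheta}-2\sqrt{h_{\vartheta'}}=w\,h_{\vartheta-\vartheta'},\qquad w=2\big/\big(\sqrt{h_\vartheta}+\sqrt{h_{\vartheta'}}\big)\ge L^{-1/2}.
\]
In both experiments we obtain a confidence set with coverage at least $1-e^{-K}$ whose differences $\xi$ satisfy $\|h_\xi\|_4^4\le CK|\xi|^{2\kappa}$. In particular $\|h_\xi\|_{L^2(\nu)}\le C(K/n)^{1/4}$, so that
\begin{equation}\label{eq:rn}
|\xi|+\|h_\xi\|_4\le r_n:=CK^{1/4}\,\zeta\big(C(K/n)^{1/4}\big)^{\kappa/2}.
\end{equation}

\emph{Comparison of $\cP_n$ and $\cG_n$.} Restrict the parameter to a value of the confidence set and fix a point $\vartheta_1$ in it. Put
\[
\tilde\mu=h_{\vartheta_1}\mu,\qquad\tilde v=v/(Lh_{\vartheta_1}),\qquad\tilde\vartheta=L(\vartheta-\vartheta_1),\qquad\tilde h=\ip{\tilde\vartheta}{\tilde v}=h_\vartheta/h_{\vartheta_1}-1 .
\]
Assumption \ref{ass:hilbert} holds with $2L^2$ in place of $L$, and $|\tilde\vartheta|+\|\tilde h\|_{L^4(\tilde\mu)}\le Cr_n$. The experiment $\cP_{n/2}$ is $\cP(\tilde\mu)$. The experiment $\cG_{n/2}$ is equivalent to the Gaussian shift with mean $2\sqrt{1+\tilde h}-2\in L^2(\tilde\mu)$. This mean differs from $\tilde h$ by at most $\tilde h^2$, a function of norm at most $Cr_n^2$. Proposition \ref{P:local} and Lemma \ref{L:split} give
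\[
\Delta(\cP_n,\cG_n)\le2e^{-K}+C\sqrt{r_n}.
\]

\emph{Comparison of $\cE_n$ and $\cP_n$.} Let $T\ge1$ and $k=\lceil T\sqrt n\rceil\le n/4$. From $n-k$ observations we can extract a copy of $\cP_{n/2}$, except with probability at most $8/n$. Select a point $\hat\vartheta$ of the confidence set and append $2k$ independent draws from $h_{\hat\vartheta}\nu$. If the set covers $\vartheta$, then by \eqref{eq:rn} the squared Hellinger distance between $h_{\hat\vartheta}\nu$ and $h_\vartheta\nu$ is at most $C\|h_{\hat\vartheta-\vartheta}\|_{L^4(\nu)}^2\le Cr_n^2/\sqrt n$. Thus
\[
\delta(\cE_{n-k},\cE_{n+k})\le e^{-K}+8/n+C\sqrt T\,r_n .
\]
By Chebyshev's inequality, $\delta(\cP_n,\cE_{n-k})$ and $\delta(\cE_{n+k},\cP_n)$ are at most $T^{-2}$. Altogether,
\begin{equation}\label{eq:final}
\Delta(\cE_n,\cP_n)+\Delta(\cP_n,\cG_n)\le C\big(e^{-K}+T^{-2}+n^{-1}+\sqrt{r_n}+\sqrt T\,r_n\big).
\end{equation}
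For fixed $K$ we have $r_n\to0$ by \eqref{eq:modulus}. Let first $n\to\infty$ and then $K,T\to\infty$.
\end{proof}

\subsection{Confidence sets}

In this and the next subsection, $\Theta$ is finite and $\cH$ is finite-dimensional. Confidence sets are subsets of $\Theta$ and may be randomized.

\begin{lem}\label{L:split}
Suppose that each of the experiments $\cE$ and $\cG$ has a confidence set with coverage at least $1-\eta$. Suppose also that the restrictions of $\cE$ and $\cG$ to any nonempty value of either set are at Le Cam distance at most $\eta'$. Then $\Delta(\cE\otimes\cE,\cG\otimes\cG)\le2(\eta+\eta')$.
\end{lem}

\begin{proof}
Keep the first component, compute the confidence set from it, and apply to the second component a kernel chosen for that set. This works in both directions and gives $\Delta(\cE\otimes\cE,\cE\otimes\cG)\le\eta+\eta'$. Keeping the second component instead gives $\Delta(\cE\otimes\cG,\cG\otimes\cG)\le\eta+\eta'$.
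\end{proof}

\begin{lem}\label{L:conf}
Consider either a Poisson process with intensity measure $s_\vartheta\mu$, where $s_\vartheta\le2L$, or the Gaussian shift with mean $s_\vartheta\in L^2(\mu)$. Let countably many test functions $\phi_i\in L^2(\mu)$ and levels $\lambda_i\ge1$ be given. Then there is a confidence set with coverage at least $1-\sum_ie^{-\lambda_i}$, any two points of which satisfy
\[
\Big|\int\phi_i\,(s_\vartheta-s_{\vartheta'})\di\mu\Big|\le C\sqrt{\lambda_i}\,\|\phi_i\|_2\qquad\text{for all }i .
\]
\end{lem}

\begin{proof}
It suffices to estimate $\int\phi s_\vartheta\di\mu$ within $C\sqrt\lambda\|\phi\|_2$ with probability at least $1-e^{-\lambda}$, and to retain the parameters compatible with all the estimates. In the Gaussian case this is immediate. In the Poisson case we use a median of means. Assign the points at random to $m=2\lceil4\lambda\rceil+1$ groups. This gives $m$ independent unbiased estimates with variance at most $2Lm\|\phi\|_2^2$. Each is off by more than $2\sqrt{2Lm}\,\|\phi\|_2$ with probability at most $1/4$. By Hoeffding's inequality, their median is off by this much with probability at most $e^{-m/8}\le e^{-\lambda}$.
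\end{proof}

\begin{lem}\label{L:four}
Let $v$ satisfy Assumption \ref{ass:hilbert}(i), let $\Xi\subset\cH$ satisfy Assumption \ref{ass:hilbert}(ii) with $2L$, and let $K\ge1$. Then there are countably many pairs $(\phi_i,\lambda_i)$ with $\sum_ie^{-\lambda_i}\le e^{-K}$ and the following property. If $\xi\in\Xi$ and a bounded function $w\ge L^{-1/2}$ satisfy $|\int\phi_iwh_\xi\di\mu|\le C\sqrt{\lambda_i}\|\phi_i\|_2$ for all $i$, then
\[
\|h_\xi\|_4^4\le C'K|\xi|^{2\kappa}.
\]
\end{lem}

\begin{proof}
Put $q=2-2\kappa\in[3/2,2)$. We first show that for $0<t\le2L$, the family $\{h_\xi:\xi\in\Xi\}$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-q})$ elements. Let $m=\lceil1/t\rceil$. The projections of $\Xi$ onto $F_m$ have a $t/2$-net whose log-cardinality is at most $m\log(1+C/t)\le Ct^{-q}$. The remainders lie in a ball of radius $2Lt^\kappa$. The dual Sudakov inequality \cite[Section 3.3]{LT91} states that for any seminorm $\|\cdot\|$, the Euclidean unit ball has an $s$-net of log-cardinality at most $C(\E\|G\|/s)^2$. By Assumption \ref{ass:hilbert}(i), the remainders therefore have a $t/2$-net of log-cardinality at most $Ct^{2\kappa-2}$, as required.

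For every $t=2L2^{-l}$, $l\ge0$, and every element $\tilde h$ of the $t$-net, take
\[
\phi=\operatorname{sign}(\tilde h)\,\ind\{|\tilde h|>2t\},\qquad\lambda=K+C_1t^{-q}.
\]
For large $C_1$ the sum of the $e^{-\lambda}$ is at most $e^{-K}$. Given $\xi$, choose $\tilde h$ with $\|h_\xi-\tilde h\|_\infty\le t$ and put $E=\{|\tilde h|>2t\}$. Then $\phi h_\xi\ge t$ on $E$, so that $L^{-1/2}t\mu(E)\le C\sqrt{\lambda\mu(E)}$. Consequently
\[
\mu(|h_\xi|>3t)\le\mu(E)\le CKt^{-2-q}.
\]
By monotonicity, $\mu(|h_\xi|>s)\le CKs^{-2-q}$ for all $0<s\le2L$. Since $|h_\xi|\le|\xi|$,
\[
\|h_\xi\|_4^4=\int_0^{|\xi|}4s^3\mu(|h_\xi|>s)\di s\le C'K|\xi|^{2-q}.\qedhere
\]
\end{proof}

\subsection{The coupling}

\begin{lem}\label{L:coupling}
Suppose that $|v|\le1$, and that $|\vartheta|\le1/2$ and $\|h_\vartheta\|_4\le r$ on $\Theta$. Then, with an absolute constant $C$,
\[
\Delta\big(\cP(\mu),\cG(\mu)\big)\le Cr^2+C\max_{\xi\in\Theta-\Theta}\Big\{\sum_{b\ge0}\sqrt{b+1}\,|\Pi_b\xi|+r\sum_{b\ge1}\sum_{k\ge0}2^{-k}\|h_{J_{b,k}\xi}\|_4\Big\}.
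\]
\end{lem}

\begin{proof}
We realize approximations of both experiments on the same space and bound the Kullback--Leibler divergence between them.

\emph{Step 1: the Poisson experiment.} Let $N>\max\{\dim\cH,2\mu(\Omega)\}$ and $\varepsilon=\mu(\Omega)/N$. Under $\Pb$, let $\omega_1,\ldots,\omega_N$ be i.i.d.\ with law $\mu/\mu(\Omega)$, and let $B=(B_1,\ldots,B_N)$ be an independent standard Brownian motion. The $\omega_i$ are included in the filtration at time zero. Let $\tau_i$ be the exit time of $B_i$ from $(-\varepsilon,1-\varepsilon)$, and define
\[
\frac{\mathrm d\Pb_\vartheta}{\mathrm d\Pb}=\prod_{i=1}^N\big(1+h_\vartheta(\omega_i)B_i(\tau_i)\big).
\]
Under $\Pb$ the upper endpoint is reached with probability $\varepsilon$. As $N\to\infty$, these likelihood ratios converge jointly in law to $\exp(-\int h_\vartheta\di\mu)\prod_\omega(1+h_\vartheta(\omega))$, where the product runs over a Poisson process with intensity $\mu$. Hence $(\Pb_\vartheta)$ converges to $\cP(\mu)$ in $\Delta$.

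Put $\rho(t)=\Pb(\tau_1>t)/\varepsilon$. The formulas $\E\tau_1=\varepsilon(1-\varepsilon)$ and $\E e^{\tau_1}=\cos(\sqrt2(1/2-\varepsilon))/\cos(1/\sqrt2)$ imply
\begin{equation}\label{eq:rho}
\int_0^\infty\rho(t)\di t=1-\varepsilon,\qquad\int_0^\infty e^t\rho(t)\di t\le C .
\end{equation}
Under $\Pb_\vartheta$ the pairs $(\omega_i,B_i)$ remain independent, and by Girsanov's theorem $B_i$ has drift
\[
\beta_i^\vartheta(t)=\ind\{t\le\tau_i\}\,\frac{h_\vartheta(\omega_i)}{1+h_\vartheta(\omega_i)B_i(t)} .
\]
Define $T_t:\cH\to\R^N$ by $(T_ty)_i=\ind\{t\le\tau_i\}h_y(\omega_i)$. Then $|\beta_i^\vartheta(t)-(T_t\vartheta)_i|\le2h_\vartheta(\omega_i)^2\ind\{t\le\tau_i\}$. Each factor of the likelihood ratio is at most $3/2$, so for all $\vartheta,\vartheta'\in\Theta$,
\begin{equation}\label{eq:lin}
\E_\vartheta\int_0^\infty|\beta^{\vartheta'}(t)-T_t\vartheta'|^2\di t\le6\|h_{\vartheta'}\|_4^4\le6r^4 .
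\end{equation}

\emph{Step 2: the Gaussian experiment.} Let
\[
S_t=T_t^*T_t=\sum_{i=1}^N\ind\{t\le\tau_i\}\,v(\omega_i)\otimes v(\omega_i).
\]
Choose a polar decomposition $T_t=O_tS_t^{1/2}$, where the isometry $O_t:\cH\to\R^N$ is a measurable function of $T_t$. Fix $\vartheta'\in\Theta$. By L\'evy's characterization,
\[
W_t=\int_0^tO_s^*\big(\mathrm dB(s)-\beta^{\vartheta'}(s)\di s\big)
\]
is a standard Brownian motion in $\cH$ under $\Pb_{\vartheta'}$. With $\xi=\vartheta-\vartheta'$ define
\[
\frac{\mathrm d\Qb_\vartheta}{\mathrm d\Pb_{\vartheta'}}=\exp\Big(\int_0^\infty\sqrt{\rho(t)}\,\ip{\Gamma^{1/2}\xi}{\mathrm dW_t}-\frac{1-\varepsilon}2\,\|h_\xi\|_2^2\Big).
\]
By \eqref{eq:rho}, $(\Qb_\vartheta)$ is equivalent to the Gaussian shift with mean $\sqrt{1-\varepsilon}\,h_\vartheta$. It converges to $\cG(\mu)$ as $N\to\infty$.

Under $\Qb_\vartheta$ the drift of $B$ is $\beta^{\vartheta'}(t)+\sqrt{\rho(t)}\,O_t\Gamma^{1/2}\xi$. Put $D_t=S_t^{1/2}-(\rho(t)\Gamma)^{1/2}$. Girsanov's formula and \eqref{eq:lin} give
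\begin{equation}\label{eq:KL}
\begin{split}
\mathrm{KL}(\Pb_\vartheta\,\|\,\Qb_\vartheta)&=\frac12\,\E_\vartheta\int_0^\infty\big|\beta^\vartheta(t)-\beta^{\vartheta'}(t)-\sqrt{\rho(t)}\,O_t\Gamma^{1/2}\xi\big|^2\di t\\
&\le Cr^4+C\int_0^\infty\E_\vartheta|D_t\xi|^2\di t .
\end{split}
\end{equation}

\emph{Step 3: the matrix square roots.} Fix $t$ and omit it from the notation. With $a=\E[B_1(t)\mid\tau_1>t]\in[-1,1]$ we have
\[
\bar S:=\E_\vartheta S=\rho\int(1+ah_\vartheta)\,v\otimes v\di\mu,\qquad\tfrac12\rho\Gamma\preceq\bar S\preceq\tfrac32\rho\Gamma,
\]
where $\preceq$ is the order of symmetric operators. The summands of $S$ are independent and lie between $0$ and the identity, so
\begin{equation}\label{eq:var}
\E_\vartheta(S-\bar S)^2\preceq\bar S .
\end{equation}
Put $V=(\bar S+1)^{-1}$. Taking expectations in the identity
\[
(S+1)^{-1}=V-V(S-\bar S)V+V(S-\bar S)(S+1)^{-1}(S-\bar S)V
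\]
and using \eqref{eq:var}, we find
\begin{equation}\label{eq:res}
\E_\vartheta(S+1)^{-1}\preceq V+V\bar SV\preceq2V .
\end{equation}

Fix $b\ge0$ and put $s=2^b\sqrt\rho$. Bounding the two terms of $D$ separately gives
\begin{equation}\label{eq:crude}
\E_\vartheta|D\Pi_b\xi|^2\le5s^2|\Pi_b\xi|^2 .
\end{equation}
We use this if $b=0$ or $s<1$. Otherwise let $y_k=J_{b,k}\xi$, so that $y_0=\Pi_b\xi$ and $(s-(\rho\Gamma)^{1/2})y_k=sy_{k+1}/2$. The identity $S^{1/2}D+D(\rho\Gamma)^{1/2}=S-\rho\Gamma$ yields
\[
(S^{1/2}+s)Dy_k=(S-\rho\Gamma)y_k+\frac s2\,Dy_{k+1}.
\]
As $(S^{1/2}+s)^{-1}$ has norm at most $1/s$, iteration gives
\begin{equation}\label{eq:series}
|D\Pi_b\xi|\le\sum_{k\ge0}2^{-k}\,\big|(S^{1/2}+s)^{-1}(S-\rho\Gamma)y_k\big| .
\end{equation}
Write $(S-\rho\Gamma)y_k=(S-\bar S)y_k+z$, where $z=\rho a\int h_\vartheta h_{y_k}v\di\mu$ is deterministic. For the first part, \eqref{eq:var} gives
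\[
\E_\vartheta\big|(S^{1/2}+s)^{-1}(S-\bar S)y_k\big|^2\le s^{-2}\ip{y_k}{\bar Sy_k}\le\tfrac32|\Pi_b\xi|^2 .
\]
For the second part, $(S^{1/2}+s)^{-2}\preceq(S+1)^{-1}$ and \eqref{eq:res} give $\E_\vartheta|(S^{1/2}+s)^{-1}z|^2\le2\ip z{Vz}$. Since $\rho\|h_{Vz}\|_2^2\le2\ip{Vz}{\bar SVz}\le2\ip z{Vz}$, H\"older's inequality shows that
\[
\ip z{Vz}=\rho a\int h_\vartheta h_{y_k}h_{Vz}\di\mu\le\sqrt\rho\,r\,\|h_{y_k}\|_4\,\big(2\ip z{Vz}\big)^{1/2}.
\]
Hence $\ip z{Vz}\le2\rho r^2\|h_{y_k}\|_4^2$. Combining these bounds with \eqref{eq:crude} and \eqref{eq:series}, we obtain for all $b\ge1$ and $t>0$,
\begin{equation}\label{eq:block}
\big(\E_\vartheta|D_t\Pi_b\xi|^2\big)^{1/2}\le C\min\big\{1,2^b\sqrt{\rho(t)}\big\}\,|\Pi_b\xi|+Cr\sqrt{\rho(t)}\sum_{k\ge0}2^{-k}\|h_{J_{b,k}\xi}\|_4 .
\end{equation}

\emph{Step 4: conclusion.} Splitting the integral at $t=2b$ and using \eqref{eq:rho},
\[
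\int_0^\infty\min\{1,4^b\rho(t)\}\di t\le2b+C4^be^{-2b}\le C(b+1).
\]
Insert $\xi=\sum_b\Pi_b\xi$ into \eqref{eq:KL} and apply Minkowski's inequality, with \eqref{eq:crude} for $b=0$ and \eqref{eq:block} for $b\ge1$. By Pinsker's inequality, $\|\Pb_\vartheta-\Qb_\vartheta\|_{\rm TV}$ is then bounded by the expression in the lemma, uniformly in $\vartheta$ and $N$. Letting $N\to\infty$ finishes the proof.
\end{proof}

\end{document}
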